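# STABLE INTERVENTIONS IN FEWER DIMENSIONS THAN STABLE CODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A feature deletion in a sparse autoencoder is stable if all sparse explanations of an activation agree on its effect, up to a constant multiple of the reconstruction error. We determine how many activation dimensions this requires. Suppose there are $m$ features, at most $k$ are active, and $m$ is polynomial in $k$. As $m/k\to\infty$, the least dimension in which each feature can be stably deleted is between $2-o(1)$ and $4+o(1)$ times

$$\frac{k\log(m/k)}{\log\log(m/k)}.$$

Stable code recovery needs order $k\log(m/k)$. Single deletions can therefore have noise amplification $1+o(1)$ in dimensions where no dictionary has stable codes. The lower bound holds for arbitrary dictionaries of any width. It extends to redundant dictionaries with additive collateral costs and to arbitrary Lipschitz probes. With $\log\log m$ in the denominator, it also covers attenuations whose relative collateral is bounded away from one. The proof builds a sparse near-dependency with one dominant coefficient by adding many flat near-dependencies whose supports cancel.

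## 1 INTRODUCTION

A sparse autoencoder (SAE) is used to edit a network by removing one feature's contribution from an activation. Several sparse codes may fit that activation, and they may prescribe different edits. Anonymous (2027) introduced a modulus for this disagreement and showed that an edit can be identifiable when the code is not. Their highly overcomplete examples repeat or perturb a smaller set of directions, which adds no new separately editable features. Superposition, however, is about storing many distinct features in few dimensions. This leaves a basic question: *how many features can be separately and stably deleted in a space of given dimension, and is it more than can be stably decoded?*

An example shows what might be gained. Let $v\in\{\pm1\}^{2k}$ have $k$ entries of each sign, and take $2k$ unit vectors with Gram matrix $(1+\frac1{2k})I-\frac1{2k}vv^\top$. Its least eigenvalue is $1/(2k)$, so recovering the code amplifies noise by $\sqrt{2k}$. The diagonal entries of its inverse are below $2$, so each deletion amplifies noise by less than $\sqrt2$. The near-dependency $v$ does little harm because it is flat. If this effect could be exploited on all supports at once, counting would not rule out polynomially many deletable features in $O(k)$ dimensions.

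We show that the true saving is a factor of order $\log\log(m/k)$. A dictionary with one algebraic block and one random block attains it. A matching obstruction shows that, in fewer dimensions, flat near-dependencies can always be assembled into a peaked one. The obstruction survives both remedies studied by Anonymous (2027), namely deleting groups and attenuating other features.

**Relation to prior work.** Order $k\log(m/k)$ measurements are sufficient and necessary for stable sparse recovery (Candès et al., 2006; Do Ba et al., 2010). For entrywise recovery, the volume argument gives only $k\log(m/k)/\log k$; Nelson et al. (2012) use it for a related guarantee. At polynomial width, these methods place our threshold between $k$ and $k\log(m/k)$, and we know of no better earlier bounds. For *linear* probes, Garg et al. (2026) show that the dimension must be nearly quadratic in $k$. Shi et al. (2026) survey other decoder classes. Approximate restricted isometry (Nelson et al., 2026) and near-orthogonality (Miller et al., 2026) have been proposed to make SAE features reliable. Our lower bounds assume neither property.

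Several ingredients are borrowed. The construction uses graphs of polynomials (Kautz and Singleton, 1964; DeVore, 2007) and a net argument (Baraniuk et al., 2008). Nelson et al. (2012) also stack an incoherent block with a restricted isometry; our second block has too few rows to be one. The lower bound uses Gaussian channel capacity, as in Price and Woodruff (2011), posterior resampling, as in Mossel et al. (2022), and the transport inequalities of Marton (1986) and Talagrand (1996). The new step is to alternate resampling with transport so that supports telescope.

## 2 THE DIMENSION OF A STABLE DELETION

We use the model of Anonymous (2027). A dictionary $D=[d_1,\dots,d_m]\in\mathbb R^{n\times m}$ has unit columns. Codes lie in $\Sigma_k^+=\{z\ge0:\|z\|_0\le k\}$. Their differences form the set $\mathcal H_k^+$ of vectors with at most $k$ positive and at most $k$ negative entries. A weight vector $w\in[0,1]^m$, with $W=\operatorname{diag}(w)$, subtracts $DWz$ from the activation. Its modulus is

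$$\kappa_k(w)=\inf\{K\ge0:\|DWh\|\le K\|Dh\|\ \text{ for all }h\in\mathcal H_k^+\}.\tag{1}$$

Unmarked norms are Euclidean, and logarithms are natural. We call $w$ *$K$-stable* if $\kappa_k(w)\le K$. By Theorem 1 of Anonymous (2027), the worst disagreement between edits at reconstruction tolerance $\varepsilon$ is exactly $2\varepsilon\kappa_k(w)$. Rescaling columns by positive numbers does not change (1), and discarding columns cannot increase it.

Deleting feature $j$ corresponds to $w=e_j$. Let $n_{\rm del}(m,k,K)$ be the least $n$ for which some dictionary has $\kappa_k(e_j)\le K$ for every $j$. Write $L=\log(m/k)$.

**Theorem 1 (Dimension law).** *Fix $\gamma>1$ and $K_0>1$. Let $m/k\to\infty$ with $m\le k^\gamma$, and let $K\ge K_0$ satisfy $\log K=o(L)$. Then*

$$(2-o(1))\frac{kL}{\log(K^2L)}\ \le\ n_{\rm del}(m,k,K)\ \le\ (4+o(1))\frac{kL}{\log(K^2L)}.\tag{2}$$

*The lower bound does not require $m\le k^\gamma$.*

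Section 3 proves the upper bound, and Sections 4 and 5.1 prove the lower bound. The construction works for all signed $2k$-sparse differences. Hence (2) also answers a geometric question: it bounds the least dimension containing $m$ unit vectors, each at distance at least $1/K$ from the span of any $2k-1$ others.

For comparison, define the code recovery modulus $\chi_k(D)=\sup\|h\|/\|Dh\|$, over nonzero $h\in\mathcal H_k^+$.

**Corollary 2 (Stable deletions where stable codes are impossible).** *Let $m/k\to\infty$ with $m\le k^\gamma$. There are dictionaries of dimension $(4+o(1))kL/\log L$ with $\max_j\kappa_k(e_j)\to1$. Every dictionary of that dimension satisfies*

$$\chi_k(D)\ge L^{1/4-o(1)},\qquad \max_{T\subseteq[m]}\kappa_k(\mathbf 1_T)\ge L^{1/4-o(1)}.$$

The first assertion follows from Theorem 1 by letting $K$ decrease to $1$ sufficiently slowly. The second is a standard packing argument, given in Appendix A.3. Thus single deletions can be asymptotically as stable as in an orthonormal dictionary, while the code and some joint deletion are necessarily unstable.

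## 3 DELETIONS BELOW THE CODE RECOVERY THRESHOLD

The dictionary has two blocks. The first has correlations of order $n^{-1/2}$, which is smaller than the worst correlation in a random dictionary. The second prevents sparse combinations from cancelling too precisely. The small correlations allow the second block to be poorly conditioned, and therefore short.

**Lemma 3 (A short random block).** *Let $2k\le m$, $q>2k$ and $q\ge2\log(4m)$. Set $H=2k\log(em/2k)+1$ and $M=2+\sqrt{2H/q}$, and define $\alpha$ by*

$$\log\frac1\alpha=\frac{H+2k\log(3M)+q\log(2\sqrt e)}{q-2k}.\tag{3}$$

*Some $G=[g_1,\dots,g_m]\in\mathbb R^{q\times m}$ has $\|g_j\|\le2$ for all $j$ and $\|Gh\|\ge\alpha\|h\|$ for all $2k$-sparse $h$.*

The proof is in Appendix A.1. Let $U=[u_1,\dots,u_m]$ have unit columns with $|\langle u_i,u_j\rangle|\le\mu$ for $i\ne j$. For $\tau>0$, let $X$ have columns $x_j=(u_j,\tau g_j)$. Every $2k$-sparse $h$ satisfies

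$$|h_j|\le|\langle u_j,Uh\rangle|+\mu\|h\|_1\le\|Uh\|+\frac{\mu\sqrt{2k}}{\alpha}\|Gh\|.$$

Both $\|Uh\|$ and $\tau\|Gh\|$ are at most $\|Xh\|$, and $\|x_j\|\le\sqrt{1+4\tau^2}$. Normalizing the columns of $X$ therefore gives

$$\kappa_k(e_j)\le\sqrt{1+4\tau^2}\left(1+\frac{\mu\sqrt{2k}}{\tau\alpha}\right).\tag{4}$$

Polynomial graphs achieve $\mu=O(q^{-1/2})$ using an arbitrarily small fixed fraction of $q$ rows, while $1/\alpha$ is roughly $e^{2kL/q}$. For fixed $K$, the last term in (4) thus tends to zero once $q$ is slightly above $4kL/\log L$. Appendix A.2 gives the exact parameters and completes the upper bound.

## 4 FLAT DEPENDENCIES ADD UP TO A PEAKED ONE

Counting produces two sparse codes with nearby reconstructions, but their difference may be flat. Adding many differences that all contain feature $j$ makes coordinate $j$ dominant. Ordinarily it also destroys sparsity. We preserve sparsity by making the negative part of each difference almost equal to the positive part of the next.

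Fix any matrix $X\in\mathbb R^{n\times m}$ and parameters $1\le k\le n$, $0<\theta\le1/10$, $\ell\ge1$ and $\delta>0$. Put

$$s=\lceil(1-\theta)k\rceil,\qquad N=\left\lceil\tfrac12\theta^2\sqrt{k/\ell}\right\rceil,\qquad \sigma=\tfrac15\delta\theta^2\sqrt{k/(n\ell)}.\tag{5}$$

Let $J=(J_1,\dots,J_s)$ have independent entries in $[m]$, which we call slots, and let $P$ be its law. For an independent $\xi\sim\mathcal N(0,I_n)$, define

$$z(J)=\sum_{a=1}^se_{J_a},\qquad \bar z=\mathbb E z(J),\qquad Y=Xz(J)+\sigma\xi,\qquad t=\frac{I(J;Y)}s.$$

Here $I$ denotes mutual information, and $\mathrm{KL}$ below denotes relative entropy.

**Lemma 4 (Telescoping dependencies).** *Suppose $t\le\ell$. There are a slot $a$, an index $j$ with $P(J_a=j)>0$, and jointly distributed tuples $J_+^r,J_-^r\in[m]^s$, $1\le r\le N$, with the following properties. Each $J_+^r$ has law $P(\,\cdot\mid J_a=j)$. Each $J_-^r$ has a law $Q$ with $\mathrm{KL}(Q\|P)\le t$. The vector*

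$$h=\frac1N\sum_{r=1}^N\big(z(J_+^r)-z(J_-^r)\big)$$

*satisfies $\mathbb E\|Xh\|\le\delta$ and $\Pr(h\notin\mathcal H_k^+)\le\theta$.*

We use two published inequalities. Write $d_H$ for Hamming distance.

- *Marton (1986).* If $P$ is a product law on $[m]^s$, any law $Q$ has a coupling with $P$ satisfying $\mathbb E d_H\le\sqrt{s\,\mathrm{KL}(Q\|P)/2}$.
- *Talagrand (1996).* Any law $R$ on $\mathbb R^n$ has a coupling with $\mathcal N(0,I_n)$ whose mean squared distance is at most $2\,\mathrm{KL}(R\|\mathcal N(0,I_n))$.

*Proof.* **Choosing the feature.** Independence of the slots gives $\sum_aI(J_a;Y)\le I(J;Y)$. Hence, for some $a$ and some value $j$ of positive probability, the law of $Y$ given $J_a=j$ has relative entropy at most $t$ with respect to the law of $Y$. Let $\psi$ be the ratio of these two densities.

Let $\mathsf P$ be the law of $(J,\xi)$, and define $\mathsf Q$ by $d\mathsf Q=\psi(Y)\,d\mathsf P$. Then $\mathrm{KL}(\mathsf Q\|\mathsf P)\le t$. A sample from $\mathsf Q$ is obtained by drawing $y$ from the law of $Y$ given $J_a=j$ and then drawing from $\mathsf P(\,\cdot\mid Y=y)$. Let $Q$ be the marginal law of the tuple under $\mathsf Q$. The chain rule gives

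$$\mathrm{KL}(Q\|P)+\mathbb E_{J\sim Q}\,\mathrm{KL}\big(\mathsf Q_{\xi\mid J}\,\|\,\mathcal N(0,I_n)\big)\le t.$$

**A coupling.** Couple $J'\sim Q$ with $J\sim P$ by Marton's inequality. Conditionally on $(J',J)$, couple $\xi'\sim\mathsf Q_{\xi\mid J'}$ with a standard Gaussian $\xi$ by Talagrand's inequality. The conditional law of $\xi$ does not depend on the tuples, so $(J,\xi)\sim\mathsf P$. This is a coupling of $\mathsf Q$ and $\mathsf P$ with

$$\mathbb E\,d_H(J',J)\le\sqrt{st/2},\qquad \mathbb E\|\xi'-\xi\|\le\sqrt{2t}.\tag{6}$$

**The chain.** Start with $(J^1,\xi^1)\sim\mathsf P$. For $r=1,\dots,N$, perform three steps.

1. *Insert.* Overwrite slot $a$ of $J^r$ by $j$, and call the result $J_+^r$.
2. *Resample.* Put $y^r=Xz(J_+^r)+\sigma\xi^r$, and draw $(J_-^r,\xi_-^r)$ from $\mathsf P(\,\cdot\mid Y=y^r)$.
3. *Repair.* Draw $(J^{r+1},\xi^{r+1})$ from the coupling (6), conditionally on its $\mathsf Q$ component being $(J_-^r,\xi_-^r)$.

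If $(J^r,\xi^r)\sim\mathsf P$, independence gives $(J_+^r,\xi^r)\sim\mathsf P(\,\cdot\mid J_a=j)$. Step 2 then produces the law $\mathsf Q$, and step 3 restores $\mathsf P$. By induction, all the stated marginal laws are correct and (6) holds in every round.

**Reconstruction error.** Step 2 ensures $X(z(J_+^r)-z(J_-^r))=\sigma(\xi_-^r-\xi^r)$. Summing over $r$,

$$NXh=\sigma\Big(\xi^{N+1}-\xi^1+\sum_{r=1}^N(\xi_-^r-\xi^{r+1})\Big).$$

Using (5), (6), $t\le\ell$ and $k\le n$, we obtain

$$\mathbb E\|Xh\|\le\sigma\Big(\frac{2\sqrt n}N+\sqrt{2t}\Big)\le\sigma\big(4\theta^{-2}+\sqrt2\big)\sqrt{n\ell/k}\le\delta.$$

**Sparsity.** Regroup the same sum as

$$Nh=z(J_+^1)-z(J_-^N)+\sum_{r=1}^{N-1}\big(z(J_+^{r+1})-z(J_-^r)\big).$$

The positive and negative supports each have size at most $s+Z$, where $Z=\sum_{r<N}d_H(J_+^{r+1},J_-^r)$. Each summand of $Z$ has mean at most $1+\sqrt{st/2}\le2\sqrt{k\ell}$, so $\mathbb EZ\le\theta^2k$. If $h\notin\mathcal H_k^+$, then $Z\ge k-s+1>\theta k$. Markov's inequality completes the proof. □

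Two estimates accompany the lemma. The first bounds $t$. A Gaussian maximizes entropy for a given covariance, so

$$t\le\frac1{2s}\log\det\big(I+\sigma^{-2}\operatorname{Cov}(Xz(J))\big).\tag{7}$$

If $X$ has unit columns, this covariance has trace at most $s$. Concavity of the logarithm then gives

$$t\le\frac{n}{2(1-\theta)k}\log\Big(1+\frac{25\ell}{\delta^2\theta^4}\Big).\tag{8}$$

The second estimate limits how much of the peak resampling can cancel. Write $h=e_j+z^+-z^-$, where

$$z^+=\frac1N\sum_r\big(z(J_+^r)-e_j\big)\ge0,\qquad z^-=\frac1N\sum_rz(J_-^r)\ge0.$$

If $w\in[0,1]^m$ and $\langle w,\bar z\rangle\le e^{-\ell}$, then

$$\mathbb E\langle w,z^+\rangle\le e^{-\ell},\qquad \mathbb E\langle w,z^-\rangle\le\frac{t+1}\ell.\tag{9}$$

The first inequality holds because the slots other than $a$ keep their original laws. For the second, use the entropy inequality

$$\mathbb E_QF\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F\tag{10}$$

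with $F=\ell\langle w,z(J)\rangle$. Since $e^{\ell w_i}\le1+e^\ell w_i$, independence gives $\log\mathbb E_Pe^F\le e^\ell\langle w,\bar z\rangle\le1$.

## 5 REDUNDANCY AND ATTENUATION DO NOT CHANGE THE LAW

### 5.1 Additive collateral

Give each feature a cost $c_i\ge0$. Say that $j$ is *deletable at price $b$* if some $K$-stable $w\in[0,1]^m$ has $w_j=1$ and $\sum_ic_iw_i\le b$. The price includes the cost of the target. The weights may be binary or continuous, and they may depend on $j$.

**Theorem 5 (Capacity of an arbitrary dictionary).** *Let $k\le n$, $K\ge1$, $0<\theta\le1/10$ and $\ell\ge1/\theta$. Suppose*

$$n<\frac{2(1-5\theta)\,k\ell}{\log(1+25K^2\ell/\theta^6)}.\tag{11}$$

*For every dictionary in $\mathbb R^n$, all costs, and every $b>0$, the set $S$ of features deletable at price $b$ satisfies $\sum_{j\in S}c_j<b\,ke^\ell$.*

*Proof.* Suppose that $c(S):=\sum_{j\in S}c_j\ge bke^\ell$. Draw every slot from $S$ with probabilities $c_i/c(S)$, and take $X=D$ and $\delta=\theta/K$. By (8) and (11),

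$$t<\frac{1-5\theta}{1-\theta}\,\ell\le(1-4\theta)\ell.$$

Lemma 4 supplies $j\in S$ and $h=e_j+z^+-z^-$. Let $w$ delete $j$ at price $b$. Then $\langle w,\bar z\rangle\le sb/c(S)\le e^{-\ell}$, so (9) applies.

The triangle inequality gives $\|DWh\|\ge1-\langle w,z^++z^-\rangle$. Stability therefore implies, at every outcome,

$$1\le\langle w,z^+\rangle+\langle w,z^-\rangle+K\|Dh\|+\mathbf 1\{h\notin\mathcal H_k^+\}.$$

Since $e^{-\ell}\le1/\ell\le\theta$, the right side has expectation strictly below $\theta+(1-3\theta)+\theta+\theta=1$. This is a contradiction. □

*Proof of the lower bound in Theorem 1.* Take unit costs, $b=1$ and $\ell=L$. Add zero rows if $n<k$. If all single deletions are $K$-stable, then $|S|=m=ke^L$, so (11) fails for $\max(n,k)$. For fixed $\theta$, its right side is $(2-10\theta-o(1))kL/\log(K^2L)$, which eventually exceeds $k$. Now let $\theta\downarrow0$. □

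With unit costs, Theorem 5 says that more than half of the features need total weight above $m/(2ke^\ell)$. Once the width passes this capacity, the collateral of a typical stable deletion grows linearly with width. Conversely, repeat each column of our construction $b$ times and delete all copies together. Summing coefficients over copies preserves $\mathcal H_k^+$, so all $bm$ features are deletable at price $b$. Plain duplication with hard deletion is thus optimal up to a factor $2+o(1)$ in dimension, in the range of Theorem 1.

### 5.2 Relative collateral

Anonymous (2027) also measures collateral by $\sup\|D(W-e_je_j^\top)z\|/\|Dz\|$, over $z\in\Sigma_k^+$ with $Dz\ne0$. They show that attenuation can improve this quantity by an unbounded factor on particular dictionaries. Testing $z=e_i$ shows that it is at least $\max_{i\ne j}w_i$. Theorem 5 does not exclude a small weight on every other feature. The next result excludes even a weight of $0.99$.

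**Theorem 6 (Any fixed selectivity needs the same order of dimension).** *For $K\ge1$ and $0<\eta<1$ there is $\rho=\rho(K,\eta)>0$ with the following property. Let $16\le k\le m$. Suppose each feature $j$ of $D\in\mathbb R^{n\times m}$ has a $K$-stable $w$ with $w_j=1$ and $w_i\le\eta$ for all $i\ne j$. Then*

$$n\ge\rho\,\frac{k\log(m/k)}{\log\log m}.$$

The proof takes powers of $w$ to shrink the other weights. It then rescales the columns so that their remaining contributions average out in Lemma 4. Appendix B gives the details.

For $k^{1+\Omega(1)}\le m\le k^{O(1)}$, this matches the order in Theorem 1. The theorem also applies to any subset of at least $k$ columns. Consequently, if $k\ge16$, $K$ is fixed, $m/k\to\infty$ and $n=o(kL/\log\log m)$, then all but $o(m)$ features require relative collateral at least $1-o(1)$.

## 6 BOUNDED AMPLITUDES AND NONLINEAR PROBES

The modulus (1) allows unbounded amplitudes and demands exact agreement at zero noise. Neither requirement is responsible for the lower bound.

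**Theorem 7 (Lipschitz probes).** *Fix $K>1$ and $0\le\eta<1/2$, and let $m/k\to\infty$. Suppose there are $K$-Lipschitz functions $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ such that*

$$|f_j(Dz)-z_j|\le\eta\qquad\text{for all }j\text{ and all }z\in\Sigma_k^+\cap[0,1]^m.$$

*Then $n\ge(2-4\eta-o(1))kL/\log L$. For $m\le k^\gamma$, dimension $(4+o(1))kL/\log L$ suffices with $\eta=0$.*

*Proof.* Pad to $n\ge k$ as before. Let the slots be uniform on $s$ disjoint sets of size $\lfloor m/k\rfloor$. Fix $\theta$, and take $X=D$, $\ell=\log\lfloor m/k\rfloor$ and $\delta=\theta/K$.

If $t\le\ell$, apply Lemma 4. Every $z(J_\pm^r)$ is almost surely a binary vector, so $h\in[-1,1]^m$. When $h\in\mathcal H_k^+$, its positive and negative parts are admissible inputs, which gives $h_j\le2\eta+K\|Dh\|$. Hence

$$1\le z_j^-+2\eta+K\|Dh\|+\mathbf 1\{h\notin\mathcal H_k^+\}.$$

Taking expectations and using (9) with $w=e_j$ gives $t\ge(1-2\eta-2\theta)\ell-1$. This also holds trivially if $t>\ell$. Combine it with (8) and let $\theta\downarrow0$.

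For the dictionary of Theorem 1, the map $Dz\mapsto z_j$ is $K$-Lipschitz on $D\Sigma_k^+$. A real Lipschitz function extends to all of $\mathbb R^n$ with the same constant (McShane, 1934). □

## 7 SCOPE AND LIMITATIONS

**Limitations.** The leading constant in (2) is determined only within a factor of two. The lower bounds hold at every width, but the matching construction is proved for polynomial width. That construction supplies no efficient encoder, and we do not claim that training finds such dictionaries. Stability is required over all sparse codes, so a particular data distribution may need fewer dimensions. The separation is asymptotic, and $\log\log(m/k)$ is small at present SAE sizes.

**Conclusion.** Stable single-feature interventions need asymptotically fewer dimensions than stable codes. At polynomial width and fixed amplification, the saving has order exactly $\log\log(m/k)$. Redundancy, attenuation and nonlinear readout can help a given dictionary, but they obey lower bounds of the same form.

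## REFERENCES

Anonymous. Identifiable interventions from nonidentifiable sparse codes. Submission to ICLR, 2027.

R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28, 2008.

E. Candès, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics*, 59, 2006.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

R. DeVore. Deterministic constructions of compressed sensing matrices. *Journal of Complexity*, 23, 2007.

K. Do Ba, P. Indyk, E. Price, and D. Woodruff. Lower bounds for sparse recovery. *SODA*, 2010.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

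N. Garg, J. Kleinberg, and K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10, 1964.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32, 1986.

E. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40, 1934.

M. Miller, F. Draye, and B. Schölkopf. Superposition without interference? Towards isolated interventions via almost orthogonal features in language models. arXiv:2602.04718, 2026.

E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A second moment proof of the spread lemma. arXiv preprint, 2022.

J. Nelson, H. Nguyen, and D. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. arXiv:1206.5725, 2012.

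W. Nelson, T. Karaletsos, and F. Locatello. Toward identifiable sparse autoencoders. arXiv:2605.31245, 2026.

E. Ollila and D. Tyler. Regularized M-estimators of scatter matrix. *IEEE Transactions on Signal Processing*, 62, 2014.

E. Price and D. Woodruff. $(1+\epsilon)$-approximate sparse recovery. *FOCS*, 2011.

D. Shi, X. Li, A. Han, and J. M. Hernández-Lobato. Feature superposition in neural networks: From theory to practice. arXiv:2609.06862, 2026.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

## A PROOFS FOR THE CONSTRUCTION AND THE SEPARATION

### A.1 The random block

*Proof of Lemma 3.* Give $G$ independent $\mathcal N(0,1/q)$ entries. We use three standard bounds. For a fixed set $S$ of columns, a fixed unit vector $y$, $u>0$ and $0<x\le1$,

$$\Pr(\|g_j\|>2)\le e^{-q/2},\qquad \Pr\big(\|G_S\|_{\rm op}>1+\sqrt{|S|/q}+u\big)\le e^{-qu^2/2},$$

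$$\Pr(\|Gy\|\le x)\le(\sqrt e\,x)^q.$$

The first two follow from Gaussian concentration (Davidson and Szarek, 2001). The third is the Chernoff bound for a chi-squared variable.

Some column has norm above $2$ with probability at most $1/4$. There are at most $e^{H-1}$ supports of size $2k$. Hence some such support has $\|G_S\|_{\rm op}>M$ with probability at most $1/e$.

On each support, take an $(\alpha/M)$-net of the unit sphere with at most $(3M/\alpha)^{2k}$ points. Equation (3) gives $2\alpha<1$. The probability that some net point has $\|Gy\|\le2\alpha$ is at most

$$e^{H-1}(3M/\alpha)^{2k}(2\sqrt e\,\alpha)^q=1/e.$$

Since $1/4+2/e<1$, some $G$ avoids all three events. Approximating a $2k$-sparse unit vector $h$ by a net point on its support gives $\|Gh\|\ge2\alpha-M(\alpha/M)=\alpha$. □

### A.2 The upper bound in Theorem 1

Put $\lambda=\log(K^2L)$. The hypotheses give $k\to\infty$, $\lambda\to\infty$ and $\lambda=o(L)$. Fix $0<\theta\le1/10$, and fix $\tau>0$ with $\sqrt{1+4\tau^2}<K_0$. Set

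$$q=\left\lceil\frac{4kL}{(1-\theta)\lambda}\right\rceil.$$

Then $q/k\to\infty$ and $\log m\le\gamma\log k$, so Lemma 3 eventually applies. We have $H=(2+o(1))kL$ and $\log M=O(\log\lambda)$. Equation (3) yields $\log(1/\alpha)\le(1-\theta+o(1))\lambda/2$. Eventually, therefore,

$$1/\alpha\le K\sqrt L\,e^{-\theta\lambda/4}.$$

By Bertrand's postulate, choose a prime $p$ with $\frac12\sqrt{\theta q}\le p\le\sqrt{\theta q}$. Eventually $p\ge\sqrt k$, so there are at least $m$ polynomials over $\mathbb F_p$ of degree less than $\lceil2\gamma\rceil$. Choose $m$ of them. Let $u_j\in\mathbb R^{p^2}$ be $p^{-1/2}$ times the indicator of the graph of the $j$th polynomial.

Two of these graphs share at most $2\gamma$ points, so we may take $\mu=2\gamma/p$. Then $\mu\sqrt{2k}=O(\sqrt{\lambda/L})$, and

$$\frac{\mu\sqrt{2k}}{\tau\alpha}=O\big(K\sqrt\lambda\,e^{-\theta\lambda/4}\big)=o(K).$$

By (4), $\kappa_k(e_j)/K\le\sqrt{1+4\tau^2}/K_0+o(1)$, which is eventually below $1$. The dimension is $q+p^2\le(1+\theta)q$. Let $\theta\downarrow0$. □

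### A.3 Instability of codes and joint deletions

We prove the second assertion of Corollary 2. Let $R=\lfloor m/k\rfloor$, and fix $k$ disjoint sets of $R$ features. Consider the $R^k$ binary codes that select one feature from each set. A uniformly chosen code satisfies $\mathbb E\|D(z-\mathbb Ez)\|^2\le k$. At least half of the codes therefore have reconstructions in one ball of radius $\sqrt{2k}$.

Fix $0<\theta<1$. Among those codes, greedily choose a family in which any two differ in at least $\theta k$ selections. Each choice excludes at most $2^kR^{\theta k}$ codes. If $\chi_k(D)$ is finite, the chosen reconstructions are $\sqrt{2\theta k}/\chi_k(D)$-separated. Comparing volumes gives

$$2^{-k-1}R^{(1-\theta)k}\le\big(1+2\chi_k(D)/\sqrt\theta\big)^n.$$

Substituting $n=(4+o(1))kL/\log L$ and letting $\theta\downarrow0$ proves $\chi_k(D)\ge L^{1/4-o(1)}$.

For independent uniform signs $\omega_i$, we have $\mathbb E\|\sum_i\omega_ih_id_i\|^2=\|h\|^2$. Splitting a suitable signing into its two sign classes gives a set $T$ with $\|\sum_{i\in T}h_id_i\|\ge\|h\|/2$. Hence $\max_T\kappa_k(\mathbf 1_T)\ge\chi_k(D)/2$. □

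## B PROOF OF THE RELATIVE COLLATERAL BOUND

We prove Theorem 6. Throughout, $C$ denotes a constant depending only on $K$ and $\eta$, which may change between occurrences.

### B.1 Powers and a crude conditioning bound

Multiplication by $W$ preserves $\mathcal H_k^+$, so entrywise powers satisfy $\kappa_k(w^r)\le K^r$. For $0<\zeta\le1/2$, take $r=\lceil\log\zeta/\log\eta\rceil$. This gives, for each $j$, a weight vector with

$$w_j=1,\qquad w_i\le\zeta\quad(i\ne j),\qquad \kappa_k(w)\le\zeta^{-C}.\tag{12}$$

Let $h$ be $k$-sparse. Apply (12) with $\zeta=1/(2k)$ at a coordinate where $|h_j|$ is largest. Then $\|DWh\|\ge\|h\|_\infty/2$, so $\|Dh\|\ge k^{-C}\|h\|$. In particular $n\ge k$, and

$$\log\det(D_S^\top D_S)\ge-Ck\log k\qquad\text{whenever }|S|=k.\tag{13}$$

### B.2 Rescaling the columns

We use a regularized form of radial isotropic position (Forster, 2002). The objective is that of Ollila and Tyler (2014). Put $\beta=k/\log k\le k/2$. For positive definite $B\in\mathbb R^{n\times n}$, define

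$$\Phi(B)=\operatorname{tr}(B-I)-\log\det B+\frac\beta m\sum_{i=1}^m\log(d_i^\top Bd_i).$$

Let $\Lambda(B)$ be the sum of $\max\{0,\log(1/b)\}$ over the eigenvalues $b$ of $B$. For $|S|=k$, Hadamard's inequality and eigenvalue interlacing give

$$\sum_{i\in S}\log(d_i^\top Bd_i)\ge\log\det(D_S^\top BD_S)\ge\log\det(D_S^\top D_S)-\Lambda(B).$$

Average over $S$ and use (13) to obtain

$$\Phi(B)\ge\operatorname{tr}(B-I)-\log\det B-\tfrac12\Lambda(B)-Ck.\tag{14}$$

Each eigenvalue's contribution to the right side is bounded below, and it diverges as the eigenvalue tends to $0$ or $\infty$. Thus $\Phi$ has a positive definite minimizer $B$. Define

$$x_i=\frac{d_i}{\sqrt{d_i^\top Bd_i}},\qquad X=[x_1,\dots,x_m],\qquad A=\frac1m\sum_ix_ix_i^\top.$$

Stationarity gives $B^{-1}=I+\beta A$. Hence $B\preceq I$ and $\Lambda(B)=-\log\det B$. Since $x_i^\top Bx_i=1$, we also have $\operatorname{tr}(I-B)=\beta\operatorname{tr}(BA)=\beta$. Substituting into (14) and using $\Phi(B)\le\Phi(I)=0$ yields

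$$\log\det(I+\beta A)\le Ck.\tag{15}$$

### B.3 Applying the telescoping lemma

Suppose $n<\rho kL/\log\log m$, where $\rho\le1/10$ will be chosen small. Since $n\ge k$ and $\log\log m\ge1$, we have $L>10$ and $n\le kL$.

Put $\zeta=1/(100\log m)$, and let $K'=\zeta^{-C}$ be the stability bound in (12). Apply the setup of Section 4 to $X$, with slots uniform on $[m]$ and

$$\theta=1/10,\qquad \ell=L,\qquad \delta=1/(10K').$$

Then $k/(\beta\sigma^2)\le(\log m)^C$. Moreover, $\operatorname{Cov}(Xz(J))\preceq kA$, and

$$I+k\sigma^{-2}A\preceq\Big(1+\frac{k}{\beta\sigma^2}\Big)(I+\beta A).$$

Equations (7) and (15) now give $t\le C(n/k)\log\log m$. Choose $\rho$ small enough that $t\le L/10$. Lemma 4 supplies $j$ and $h$.

Take $w$ from (12) for this $j$, and put $v=Bx_j$. The relations in B.2 imply

$$\|v\|\le1,\qquad\langle v,x_j\rangle=1,\qquad|\langle v,x_i\rangle|\le1,\qquad\frac1m\sum_i\langle v,x_i\rangle^2=v^\top Av\le\frac1\beta.$$

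Define $\phi_j=0$ and $\phi_i=w_i\langle v,x_i\rangle/\zeta$ for $i\ne j$. Then $|\phi_i|\le1$ and $\frac1m\sum_i\phi_i^2\le1/\beta$, and

$$\langle v,XWh\rangle=h_j+\zeta\langle\phi,h\rangle.\tag{16}$$

Let $F(J)=\langle\phi,z(J)-\bar z\rangle$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$, together with independence, gives $\mathbb E_Pe^{\pm F}\le e^{s/\beta}\le k$. Thus $\mathbb E_Pe^{|F|}\le2k$.

The laws of $J_+^r$ and $J_-^r$ have relative entropy at most $\log m$ and $t$, respectively, with respect to $P$. Apply (10) to $|F|$ under each law. Since $\langle\phi,h\rangle$ is the average of $F(J_+^r)-F(J_-^r)$ over $r$,

$$\mathbb E|\langle\phi,h\rangle|\le\log m+t+2\log(2k)\le5\log m.$$

Rescaling preserves stability, so $\|XWh\|\le K'\|Xh\|$ whenever $h\in\mathcal H_k^+$. Combining this with (16) and $h_j\ge1-z_j^-$ gives, at every outcome,

$$1\le z_j^-+\zeta|\langle\phi,h\rangle|+K'\|Xh\|+\mathbf 1\{h\notin\mathcal H_k^+\}.$$

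Finally, $\bar z_j=s/m\le e^{-L}$, so (9) gives $\mathbb Ez_j^-\le(t+1)/L\le1/5$. The right side therefore has expectation at most $\frac15+\frac1{20}+\frac1{10}+\frac1{10}<1$. This contradiction proves Theorem 6. □
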